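\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathbb{T}^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\title{Exact Subgrid Scaling Laws for Diffeomorphic Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffeomorphic neural operator reads the coarse part of a field, produces a smooth deformation of the domain, and transports the whole field with it. Such operators have been observed to generate turbulent power laws far below their grid scale. We determine the exponents of these laws in continuous time on the two-dimensional torus, with linear friction $\alpha>0$ and white-in-time forcing of the resolved modes. The incompressible, band-limited velocity may be any Lipschitz function of the resolved modes that respects translations and quarter turns. There is a unique stationary state. Unless the velocity law never excites an unresolved mode, the $p$-th moment of the field beyond wavenumber $K$ is $K^{-\zeta_p+o(1)}$ for every $p\ge1$, where $\Lambda(\zeta_p)=p\alpha$ and $\Lambda$ is the moment Lyapunov function of the flow. No parameter is assumed small. This is the relation predicted for two-dimensional turbulence with drag, proved here for a field that generates its own velocity. For the Euler equations with a band-limited Biot--Savart law it gives the energy spectrum $k^{-3-\zeta_2}$, anomalous exponents, and an explicit regime in which the spectral exponent tends to $-3$.
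\end{abstract}

\section{Introduction}

Learned evolution operators for turbulent flows are usually judged over long times by their statistics, since individual trajectories soon become unpredictable. The energy spectrum is the most common test. It is a demanding one for a model that stores the field on a grid, because the cascade carries enstrophy to scales that the grid cannot hold.

Taylor, Bihlo and Nave \cite{TBN} avoid this restriction by learning a diffeomorphism at each time step and representing the field as a pullback under the composition of these maps. Their approach builds on the Characteristic Mapping method \cite{CM}, in which a coarse velocity transports a vorticity of unlimited resolution. In their experiments the learned operator produces a $k^{-3}$ spectrum well below the scale of its grid. Their analysis gives an upper bound for the bandwidth of a composition, and leaves open why a power law appears and what sets its exponent. We answer both questions for the statistically steady version of the model.

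\subsection{Scaling laws in the enstrophy cascade}

The spectrum $k^{-3}$ is Kraichnan's prediction for the direct cascade in two dimensions \cite{Kraichnan}. Steady states are normally maintained with a linear friction $\alpha$, which changes the exponent.

\textbf{The Friction Law.} Suppose that a fluid element is stretched at rate $\sigma$ for a time $t$ with probability $e^{-tG(\sigma)}$. Its vorticity then reaches the scale $r=e^{-\sigma t}$ with amplitude $e^{-\alpha t}$. This suggests that the $p$-th moment at scale $r$ behaves like $r^{\zeta_p}$, where
\begin{equation}\label{eq:law}
\zeta_p=\min_{\sigma>0}\frac{G(\sigma)+p\alpha}{\sigma}\,,\qquad\text{equivalently}\qquad \Lambda(\zeta_p)=p\alpha\,,
\end{equation}
and $\Lambda$ is the Legendre transform of $G$. The argument was developed for damped passive scalars by Chertkov \cite{Chertkov} and Nam et al.\ \cite{Nam99}. Nam, Ott, Antonsen and Guzdar \cite{Nam00} proposed that it governs vorticity as well, so that the spectrum is $k^{-3-\zeta_2}$; see also Bernard \cite{Bernard}. Simulations support this for the spectrum and for higher moments \cite{Boffetta,Tsang}. The derivation treats the injected vorticity as independent of the stretching. In a fluid both come from the same force, and correlations of this kind can make active and passive scalars behave differently \cite{Celani}.

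\textbf{Rigorous Results.} For passive scalars, Bedrossian, Blumenthal and Punshon-Smith \cite{BBPS} proved the cumulative form of Batchelor's spectrum. Cooperman and Rowan \cite{CR} obtained lower bounds on shells of fixed width, and Liss and Mattingly \cite{LM} treated deterministic forcing. In these works the scalar does not act on the velocity. For damped two-dimensional fluids, known results include the absence of anomalous enstrophy dissipation \cite{ConstantinRamos}, the existence of inviscid stationary measures \cite{BF}, and conditional flux laws \cite{BCPW}. None of these determines the exponents $\zeta_p$.

\subsection{Contributions}

We prove that the exponents $\zeta_p$ exist and satisfy $\Lambda(\zeta_p)=p\alpha$ when the velocity is a function of finitely many modes of the transported field (Theorem~\ref{thm:main}). The result holds for all $p\ge1$, every friction, every forcing amplitude and every resolution. It covers every equivariant Lipschitz velocity law, apart from those which create no subgrid scales at all. To our knowledge it is the first proof of the friction law for an active scalar. We then apply it to the band-limited Biot--Savart law (Theorem~\ref{thm:euler}). We do not treat the Euler equations with the full Biot--Savart law.

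The proof uses a feature of the diffeomorphic construction. Two fields with the same resolved history are moved by the same maps, so friction brings them together however chaotic those maps are.

\textbf{Organization.} Section~\ref{sec:background} defines the model. Section~\ref{sec:law} states the scaling law and the resolution estimates behind it. Section~\ref{sec:euler} treats the Euler nonlinearity, and Section~\ref{sec:conclusion} discusses limitations. The proofs are in the appendices.

\section{Background and Motivation}\label{sec:background}

\subsection{Closed-Loop Dynamics}

Give $\T=(\mathbb{R}/2\pi\mathbb{Z})^2$ its normalized Lebesgue measure. Let $U$ be the space of real, mean-zero $L^2$ functions, with norm $\norm{\cdot}$ and closed balls $B_R$ about the origin. We write $|\cdot|$ for Euclidean and operator norms and for the measure of a set. Let $\B_K$ be the space of trigonometric polynomials with frequencies $|k|\le K$. Fix an integer $L\ge1$, let $P$ be the orthogonal projection of $U$ onto $U_L=U\cap\B_L$, and put $Q=I-P$. Let $V_L$ be the space of divergence-free vector fields with components in $U_L$.

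The scheme of \cite{TBN} advances a field by $\omega\mapsto\omega\circ\mathcal{K}_{\Delta t}(\omega)$, where the lifting operator $\mathcal{K}_{\Delta t}$ takes values in the diffeomorphism group. We consider its encoder--decoder form
\[
\mathcal{K}_{\Delta t}(\omega)=\exp\big(-\Delta t\,\N(P\omega)\big)\,,\qquad \N:U_L\to V_L\,,
\]
where $\exp$ is the time-one flow of a vector field. Passing to continuous time and adding friction and forcing gives the equation studied in this paper:
\begin{equation}\label{eq:model}
d\omega+u\cdot\nabla\omega\,dt=-(\alpha\omega+\beta P\omega)\,dt+dW\,,\qquad u=\N(P\omega)\,.
\end{equation}
Here $\alpha>0$, and $\beta\ge0$ is an optional extra drag on the resolved modes. Let $\Gamma$ be the group generated by the translations and the quarter turn of $\T$, acting on functions and vector fields by push-forward. We assume throughout:
\begin{enumerate}
\item[(A1)] $\N$ is globally Lipschitz and commutes with $\Gamma$.
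\item[(A2)] $W$ is a Brownian motion in $U_L$ whose covariance is invertible and commutes with $\Gamma$.
\end{enumerate}
A feedforward network with Lipschitz activations satisfies (A1) after averaging over $\Gamma$, whatever its weights. So does the Biot--Savart law $\N=\nabla^\perp\Delta^{-1}$.

Only the velocity is truncated in \eqref{eq:model}. The field has infinitely many modes, and the unresolved ones act back on the resolved ones. With $a=P\omega$ and $b=Q\omega$ the equation reads
\begin{align}
da&=-\big[P(u\cdot\nabla(a+b))+(\alpha+\beta)a\big]\,dt+dW\,,\label{eq:a}\\
\partial_tb&=-Q(u\cdot\nabla(a+b))-\alpha b\,.\label{eq:b}
\end{align}
The difference $\theta$ of two solutions of \eqref{eq:b} with the same path $a$ lies in $QU$ and satisfies
\begin{equation}\label{eq:theta}
\partial_t\theta=-Q(u\cdot\nabla\theta)-\alpha\theta\,,\qquad \norm{\theta_t}=e^{-\alpha t}\norm{\theta_0}\,.
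\end{equation}

\subsection{Subgrid Statistics}

We measure the content of a field beyond wavenumber $K$ by its best approximation error
\[
\err_K(f)_p=\inf_{g\in\B_K}\norm{f-g}_p\,,\qquad 1\le p<\infty\,.
\]
In particular $\err_K(f)_2^2=\sum_{|k|>K}|\hat f_k|^2$. Unlike first-order increments, this quantity also detects power laws in differentiable fields.

\begin{problem}\label{prob}
Given $\N$, determine the decay of $\E\,\err_K(\omega)_p^p$ as $K\to\infty$ in the stationary state of \eqref{eq:model}.
\end{problem}

\section{The Subgrid Scaling Law}\label{sec:law}

\subsection{Exponents from Lagrangian Stretching}

Let $\varphi_{[s,t]}$ be the flow map of $u$ from time $s$ to time $t$, in either order. It preserves area. We write $\Prob_{\omega_0}$ and $\E_{\omega_0}$ for the solution started at $\omega_0$, and $\Prob$ and $\E$ for the stationary solution.

\begin{lem}\label{lem:Lambda}
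Equation \eqref{eq:model} has a unique stationary probability measure $\mu$ on $U$. For every $q\ge0$ the limit
\begin{equation}\label{eq:Lambda}
\Lambda(q)=\lim_{t\to\infty}\frac1t\log\E\,|D\varphi_{[0,t]}(x)|^q
\end{equation}
exists and does not depend on $x$. The function $\Lambda$ is convex, $\Lambda(0)=0$, and $0\le\Lambda(q)\le C(1+q^2)$. If $\N\not\equiv0$, then $\Lambda(q)\to\infty$ as $q\to\infty$.
\end{lem}

When $\N\not\equiv0$, the equation $\Lambda(\zeta_p)=p\alpha$ therefore has a unique solution $\zeta_p\in(0,\infty)$, which is increasing and concave in $p$. Call $\N$ \emph{confined} if $\N(a)\cdot\nabla a\in U_L$ for every $a\in U_L$. The main result solves Problem~\ref{prob}.

\begin{thm}\label{thm:main}
Assume (A1) and (A2), and let $\alpha>0$ and $\beta\ge0$. If $\N$ is confined, then $\mu(U_L)=1$. Otherwise, for every $1\le p<\infty$,
\begin{equation}\label{eq:main}
\E\,\err_K(\omega)_p^p=K^{-\zeta_p+o(1)}\quad\text{as }K\to\infty\,,\qquad\text{where}\quad\Lambda(\zeta_p)=p\alpha\,.
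\end{equation}
\end{thm}

The usual observables follow. Define the energy spectrum on shells of fixed width, and the structure functions, by
\[
E(K)=\sum_{||k|-K|\le L}\frac{\E|\hat\omega_k|^2}{|k|^2}\quad(K>L)\,,\qquad
S_p(r)=\frac{1}{\pi r^2}\int_{|h|\le r}\E\,|\omega(x+h)-\omega(x)|^p\,dh\,.
\]

\begin{cor}\label{cor:spectrum}
Suppose that $\N$ is not confined.
\begin{enumerate}
\item[(i)] $E(K)\ge K^{-3-\zeta_2-o(1)}$ as $K\to\infty$, and the average of $E$ over the integers in $[K,2K)$ is $K^{-3-\zeta_2+o(1)}$. Moreover $E(K)=K^{-3-\zeta_2+o(1)}$ along a set of integers of density one.
\item[(ii)] $S_p(r)=r^{\min(p,\zeta_p)+o(1)}$ as $r\to0$, for every $p\ge1$.
\end{enumerate}
\end{cor}

The proofs for this section are given in Appendix~\ref{app:main}.

\subsection{Resolution Estimates}

The two inequalities in \eqref{eq:main} rest on different properties of composition.

\textbf{Composite Maps.} The upper bound needs the subgrid content of a composition to be controlled by a moment of its derivative. Moments of order $q<1$ matter when the spectrum is close to $k^{-3}$, and for these Jensen's inequality goes the wrong way. We use local polynomial approximation instead, in the spirit of Yomdin \cite{Yomdin}.

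\begin{lem}\label{lem:upper}
Fix $p\ge1$, $q>0$, $0<\eta<1/3$, $n\in\mathbb{N}$ and constants $(C_l)_{l\ge1}$. Let $K\ge1$, and let $g_1,\dots,g_n$ be area-preserving diffeomorphisms of $\T$ with $\norm{D^lg_j}_\infty\le C_lK^{l\eta}$ for all $l\ge1$. Put $X_j=g_j\circ\dots\circ g_1$. Then for $f\in\B_{2L}$,
\[
\err_K(f\circ X_n)_p^p\le C\norm{f}^pK^{-q(1-3\eta)}\sum_{j=1}^n\int_{\T}|DX_j|^q\,,
\]
with $C$ independent of $K$, $f$ and the maps $g_j$.
\end{lem}

\textbf{Repeatable Stretching.} The expectation in \eqref{eq:Lambda} may be carried by exponentially rare events. For the lower bound, these events must be available wherever the fine structure of the field lies and however it is oriented.

\begin{definition}\label{def:block}
A tuple $(R,T,M,\rho)$ of positive numbers is a \emph{stretching block} if there is a unit vector $e$ such that, for all $\omega_0\in B_R$, $x\in\T$ and $e'\in\{e,e^\perp\}$,
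\begin{equation}\label{eq:block}
\Prob_{\omega_0}\Big(\omega_T\in B_R\text{ and }|D\varphi_{[0,T]}(x)v|\le \tfrac1M\text{ for some unit }v\text{ with }|v-e'|\le\tfrac1{10}\Big)\ge\rho\,.
\end{equation}
\end{definition}

This uniformity costs nothing on the exponential scale.

\begin{lem}\label{lem:blocks}
If $0<\lambda<\Lambda(q)$, there are stretching blocks with $T$ arbitrarily large and $\rho M^q\ge e^{\lambda T}$.
\end{lem}

\textbf{Transfer Between Scales.} A block moves a definite share of the subgrid content of any field to higher wavenumbers. The constant $c_p$ below does not depend on the block, which is what makes the resulting exponent exact.

\begin{lem}\label{lem:step}
For each $p\ge1$ there is $c_p>0$ with the following property. Let $(R,T,M,\rho)$ be a stretching block with $m=M/32\ge2$, and let $N\ge1$. There is $K_*$ such that for all $K\ge K_*$ and $\omega_0\in B_R$,
\begin{equation}\label{eq:step}
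\Big(\E_{\omega_0}\big[\err_{mK}(f_T)_p^p\,;\ \omega_T\in B_R\big]\Big)^{1/p}\ge c_p\,\rho^{1/p}e^{-\alpha T}\,\err_K(f_0)_p-K^{-N}\,.
\end{equation}
Here $f$ is either $\omega$ itself or any solution $\theta$ of \eqref{eq:theta}, driven by the velocity of $\omega$, with deterministic initial value $\norm{\theta_0}\le1$.
\end{lem}

The error term in \eqref{eq:step} contains the effect of the forcing, including any cancellation caused by its correlation with the flow. Once the subgrid content exceeds a fixed multiple of this error at one scale, the inequality can be iterated. A similar threshold argument is familiar from random affine recursions \cite{Kesten}. We show that the threshold is crossed by applying the lemma first to differences of solutions.

\section{Application to the Enstrophy Cascade}\label{sec:euler}

Let $L\ge2$ and $\N=\nabla^\perp\Delta^{-1}$, where $\nabla^\perp=(-\partial_2,\partial_1)$. This law is not confined, since $a=\cos Lx_1+\cos x_2$ gives
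\[
\N(a)\cdot\nabla a=(L-L^{-1})\sin Lx_1\,\sin x_2\notin U_L\,.
\]
Scaling $a$ shows that no bounded correction of this law is confined either. Theorem~\ref{thm:main} therefore applies, and it remains to study $\Lambda$. Let $(e_i)$ be the orthonormal basis of $V_L$ formed by the fields $\sqrt2\,|k|^{-1}k^\perp\cos(k\cdot x)$ and $\sqrt2\,|k|^{-1}k^\perp\sin(k\cdot x)$, with one $k$ from each pair $\pm k$.

\begin{thm}\label{thm:euler}
Let $L\ge2$ and $\N=\nabla^\perp\Delta^{-1}$.
\begin{enumerate}
\item[(i)] For all $\alpha>0$, $\beta\ge0$ and $W$ satisfying (A2), we have $\zeta_p\ge c\sqrt p$ for $p\ge1$, and $\zeta_p/p\to0$ as $p\to\infty$.
\item[(ii)] Let $\alpha+\beta=1$ and $W=\sqrt2\,\varepsilon\sum_iw_i\operatorname{curl}e_i$, with independent standard Brownian motions $w_i$. There is $C_0=C_0(L)$ such that
\[
0<\zeta_p\le p\alpha/\varepsilon^2\qquad\text{whenever}\qquad 0<C_0\varepsilon^3\le\alpha\le\varepsilon\le1/C_0\,.
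\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:euler}. By part (i) the scaling is anomalous: for large $p$, the ratio $S_p^{1/p}/S_2^{1/2}$ diverges as a power of $1/r$. In part (ii), $\varepsilon$ is the size of the velocity in units of the drag on the resolved modes. Taking $\alpha=C_0\varepsilon^3$ gives a spectrum $k^{-3-\zeta_2}$ with $0<\zeta_2\le2C_0\varepsilon$, so Kraichnan's exponent is recovered as $\varepsilon\to0$.

\section{Conclusion}\label{sec:conclusion}

In the setting of \eqref{eq:model}, a subgrid power law is a consequence of the diffeomorphic architecture. It appears for every choice of weights that excites the subgrid scales, trained or not. The weights enter the exponents only through $\Lambda$. Two such operators with the same friction have the same exponents for all $p\ge1$ exactly when their moment Lyapunov functions agree wherever either exceeds $\alpha$. A power law alone is thus weak evidence of accurate learning, while the curve $p\mapsto\zeta_p$ tests the learned stretching statistics.

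\textbf{Extensions.} We have worked in continuous time, with area-preserving maps and with every resolved mode forced. The experiments of \cite{TBN} use spline maps, a finite time step and no forcing, and are not covered as they stand. We also do not determine the factor $K^{o(1)}$ in \eqref{eq:main}.

\textbf{Outlook.} Two limits lie beyond these arguments. One is $\alpha\to0$ at fixed forcing, since Theorem~\ref{thm:euler}(ii) lets the forcing decrease together with the friction. The other is $L\to\infty$. With the full Biot--Savart law, fields with the same resolved history no longer have the same velocity, and a substitute for \eqref{eq:theta} would be needed.

\appendix

\section{Proofs for Section \ref{sec:law}}\label{app:main}

Constants may depend on the data of \eqref{eq:model} unless stated otherwise. Write $\Delta_hF=F(\cdot+h)-F$. We use the Jackson and Bernstein inequalities \cite{Nikolskii}: for $F\in L^p(\T)$, $l\in\mathbb{N}$, $K\ge1$ and $0<r\le1$,
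\begin{equation}\label{eq:JB}
\err_K(F)_p\le C_l\sup_{|h|\le1/K}\norm{\Delta_h^lF}_p\,,\qquad
\sup_{|h|\le r}\norm{\Delta_hF}_p\le Cr\Big(\norm{F}_p+\sum_{1\le j\le1/r}\err_j(F)_p\Big)\,.
\end{equation}

\subsection{The stationary state}

\textbf{Basic estimates.} Translation equivariance gives $\N(0)=0$, so every $C^l$ norm of $u$ is bounded by a multiple of $\norm{a}$. Gronwall's inequality and induction on $l$ give a constant $C_*$ such that
\begin{equation}\label{eq:flow}
\norm{D\varphi_{[s,t]}}_\infty\le e^{C_*\sigma}\,,\qquad\norm{D^l\varphi_{[s,t]}}_\infty\le C_le^{lC_*\sigma}\,,\qquad\text{where }\sigma=\Big|\int_s^t\norm{a_r}\,dr\Big|\,.
\end{equation}
Integration by parts gives $\norm{P(u\cdot\nabla f)}\le C\norm{u}\norm{f}$. For a bounded measurable path $a$, equation \eqref{eq:b} is therefore a transport equation with a smooth source and a bounded finite-rank perturbation. By Duhamel's formula it has a unique solution in $C([0,T];QU)$. This solution is continuous with respect to $b_0$ and to bounded almost everywhere convergence of $a$. The energy identity gives \eqref{eq:theta} and
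\begin{equation}\label{eq:bgrowth}
\norm{b_t}\le\norm{b_0}+C\int_0^t\norm{a_s}^2\,ds\,.
\end{equation}

We also have $\norm{(\N(P\omega)-\N(P\omega'))\cdot\nabla f}_{H^{-1}}\le C\norm{\omega-\omega'}_{H^{-1}}\norm{f}$. Picard iteration in the $H^{-1}$ norm on bounded sets of $U$ thus solves \eqref{eq:model} uniquely for each continuous path $W$. The solution is global, since $\frac{d}{dt}\norm{\omega-W}\le C(1+\norm{W})(\norm{\omega-W}+\norm{W})$. The map $(\omega_0,W)\mapsto\omega\in C([0,T];U)$ is continuous and bounded on bounded sets. On bounded sets it is also continuous for the $H^{-1}$ norm.

By It\^o's formula,
\[
d\norm{\omega}^2=\big(-2\alpha\norm{\omega}^2-2\beta\norm{a}^2+\E\norm{W_1}^2\big)\,dt+2\langle\omega,dW\rangle\,.
\]
Balls of $U$ are compact in $H^{-1}$, so the Krylov--Bogoliubov argument gives a stationary measure. The martingale term has quadratic variation at most $C\norm{\omega}^2dt$. It\^o's formula for $e^{\kappa\norm{\omega}^2}$ and the exponential supermartingale then show that, for small $\kappa>0$, every stationary solution satisfies
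\begin{equation}\label{eq:exp}
\E\, e^{\kappa\norm{\omega_0}^2}<\infty\,,\qquad\E\exp\Big(\kappa\int_0^t\norm{\omega_s}^2ds\Big)\le Ce^{Ct}\,.
\end{equation}

\textbf{Coupling.} The following construction is a form of asymptotic coupling \cite{EMS,HMS}, with a bound that remains useful for very rare events. Let $\omega$ be a stationary solution, $\omega_0'\in B_{R+1}$ and $0<\tau\le1$. Define the \emph{coupled path} $\omega'=a'+b'$ by
\[
a_t'=a_t+(1-t/\tau)_+(P\omega_0'-a_0)\,,
\]
where $b'$ solves \eqref{eq:b} along $a'$ from $Q\omega_0'$. For $1\le T\le\infty$ put
\[
A_{R,T}=\Big\{\norm{\omega_0}^2+\int_0^Te^{-2\alpha t}\norm{\omega_t}^2dt\le R^2\Big\}\,.
\]

\begin{lem}\label{lem:coupling}
On $A_{R,T}$ we have $\norm{\omega_t'-\omega_t}\le C_Re^{-\alpha t}$ for all $t\ge0$. For each $\gamma>0$ there is $c=c(R,\tau,\gamma)>0$, independent of $T$ and $\omega_0'$, such that every measurable set $\mathcal{A}$ of paths up to time $T$ satisfies
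\[
\Prob_{\omega_0'}(\mathcal{A})\ge c\,\Prob\big(A_{R,T}\cap\{\omega'\in\mathcal{A}\}\big)^{1+\gamma}\,.
\]
\end{lem}

\begin{proof}
On $A_{R,T}$, for $t\le\tau$, we have $\norm{a'-a}\le2R+1$, and $\norm{b},\norm{b'}\le C_R$ by \eqref{eq:bgrowth}. For $t\ge\tau$ we have $a'=a$, and \eqref{eq:theta} applies to $b'-b$. This proves the first claim.

The path $\omega'$ solves \eqref{eq:model} with noise $W+\int_0^\cdot h$, where $h$ is the adapted $U_L$-valued process
\[
h=\tfrac{d}{dt}(a'-a)+(\alpha+\beta)(a'-a)+P\big(u'\cdot\nabla(\omega'-\omega)\big)+P\big((u'-u)\cdot\nabla\omega\big)\,.
\]
On $A_{R,T}$ we get $\norm{h_t}\le C_{R,\tau}e^{-\alpha t}(1+\norm{\omega_t})$, so $\int_0^T\norm{h}^2$ is less than a constant $C'$ that does not depend on $T$. Let $\tilde h$ equal $h$ until $\int_0^t\norm{h}^2$ reaches $C'$, and zero afterwards.

By (A2) and Girsanov's theorem, $\tilde W=W+\int_0^\cdot\tilde h$ is a Brownian motion with the covariance of $W$ under an equivalent measure $\tilde\Prob$. All moments of $d\Prob/d\tilde\Prob$ are bounded in terms of $C'$. The solution from $\omega_0'$ with noise $\tilde W$ has law $\Prob_{\omega_0'}$ under $\tilde\Prob$, and on $A_{R,T}$ it equals $\omega'$ up to time $T$. H\"older's inequality gives $\Prob(F)\le C\tilde\Prob(F)^{1/(1+\gamma)}$ for every event $F$, which proves the second claim.
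\end{proof}

Uniqueness of $\mu$ follows. Otherwise there would be two ergodic stationary measures $\mu,\mu'$ and a bounded Lipschitz function $F$ with $\int F\,d\mu\ne\int F\,d\mu'$. Let $\mathcal{A}$ be the set of paths along which the time average of $F$ tends to $\int F\,d\mu$. Lemma~\ref{lem:coupling}, with $T=\infty$ and $R$ large, gives $\Prob_{\omega_0'}(\mathcal{A})>0$ for every $\omega_0'$. This contradicts the ergodic theorem for $\mu'$. By uniqueness, the law of the stationary solution is $\Gamma$-invariant.

\textbf{Support.} Put $\Sigma=\supp\mu\cap QU$. A \emph{control} is a bounded, piecewise continuous path $g:[0,T]\to U_L$.

\begin{lem}\label{lem:support}
Let $b_0\in\Sigma$, let $g$ be a control, and let $b$ solve \eqref{eq:b} with $a=g$. Then $b_T\in\Sigma$. For every $\delta>0$, with positive probability the stationary solution is within $\delta$ of $g+b$ in $L^2(0,T;U)$ and at the times $0$ and $T$. Moreover $0\in\Sigma$ and $r\Sigma\subset\Sigma$ for $0\le r\le1$. If $\N$ is not confined, then $\Sigma\ne\{0\}$.
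\end{lem}

\begin{proof}
Suppose first that $g$ is continuous and $g_0+b_0\in\supp\mu$. Then \eqref{eq:a} defines a continuous noise path for which $g+b$ is the solution. Wiener measure has full support and the solution map is continuous. Hence the stationary solution is uniformly close to $g+b$ with positive probability, and $g_T+b_T\in\supp\mu$.

Taking straight segments $g$ and letting $T\to0$ shows that $\supp\mu=U_L+\Sigma$. A general control is a bounded almost everywhere limit of continuous ones with the same endpoint values, which gives the first two claims. The control $g=0$ gives $b_T=e^{-\alpha T}b_0$. Since $\Sigma$ is closed and nonempty, this proves the third claim. Finally, if $Q(\N(a)\cdot\nabla a)\ne0$, the constant control $a$ moves $b$ away from $0$.
\end{proof}

The next lemma is a Koopman--von Neumann argument. It is the reason why no controllability assumption on $\N$ is needed.

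\begin{lem}\label{lem:noncompact}
Suppose $\N\not\equiv0$, and let $Q'$ be $Q$ or the identity. Let $\mathcal{D}$ be a nonempty set of unit vectors of $Q'U$. If $\mathcal{D}$ is mapped into itself by $\Gamma$ and by the unitary operators $\exp(-tQ'u\cdot\nabla)$ on $Q'U$, for all $t\ge0$ and $u\in\N(U_L)$, then $\mathcal{D}$ is not precompact.
\end{lem}

\begin{proof}
Suppose that $\overline{\mathcal{D}}$ is compact. An isometry of a compact metric space into itself is onto, and these isometries form a compact group. So $\overline{\mathcal{D}}$ carries a probability measure $\nu$ invariant under all the given maps. The operator $\int\theta\otimes\theta\,d\nu(\theta)$ is compact, nonnegative and nonzero, and it commutes with these maps. Its top eigenspace $F$, which we complexify, is finite-dimensional and invariant.

By translation invariance, $F$ is spanned by finitely many modes $e^{ik\cdot x}$. Differentiating at $t=0$ shows that $F$ is invariant under $Q'u\cdot\nabla$ for every $u$ in the complex span of $\N(U_L)$. This span is $\Gamma$-invariant, so it contains $l^\perp e^{il\cdot x}$ for some $l\ne0$ and for all four rotations of $l$.

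Take $e^{ik\cdot x}\in F$ with $|k|$ maximal. One of the four rotations satisfies $k\cdot l\ge0$ and $k\cdot l^\perp\ne0$. Then $|k+l|>|k|$, so $Q'$ does not remove the mode $k+l$, and $e^{i(k+l)\cdot x}\in F$. This contradicts maximality.
\end{proof}

\subsection{Stretching blocks}

In this subsection $y$ is a uniform point of $\T$, independent of the stationary solution. Put $\Omega_{R,T}=A_{R,T}\cap\{\norm{\omega_T}\le R\}$. This event is invariant under $\Gamma$.

\begin{lem}\label{lem:transfer}
For $R,\gamma>0$ there are $T_0(R)\ge1$ and $c(R,\gamma)>0$ with the following property. If $T\ge T_0$, $M>0$ and
\[
\rho_0=\Prob\big(\Omega_{R,T}\cap\{|D\varphi_{[0,T]}(y)|\ge M\}\big)>0\,,
\]
then $(R+1,T,M/4,c\rho_0^{1+\gamma})$ is a stretching block.
\end{lem}

\begin{proof}
On $A_{R,T}$, every coupled path satisfies $\int_0^\tau(\norm{a}+\norm{a'})\le C_R\sqrt\tau$. Fix $\tau=\tau(R)$ so small that the differentials of both flows over $[0,\tau]$, and their inverses, are within $1/100$ of the identity. By Lemma~\ref{lem:coupling} we can choose $T_0$ so that $\omega_T'\in B_{R+1}$ on $\Omega_{R,T}$.

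For a unit vector $e$, let $S_e$ be the random closed set of points $\xi\in\T$ such that
\[
|D\varphi_{[\tau,T]}(\xi)w|\le2/M\quad\text{for some unit }w\text{ with }|w-e|\le1/50\,.
\]
A $2\times2$ matrix of determinant one and norm at least $M/2$ maps some unit vector to length at most $2/M$. The map $\varphi_{[0,\tau]}$ preserves area. So among $200$ equally spaced directions there is one, $e$, with $\E[|S_e|;\Omega_{R,T}]\ge\rho_0/200$. By the quarter-turn symmetry the same holds for $e^\perp$.

Fix $\omega_0'\in B_{R+1}$, $x\in\T$ and $e'\in\{e,e^\perp\}$. Let $\mathcal{A}$ be the event in \eqref{eq:block} with parameters $R+1$ and $M/4$. For $z\in\T$, form the coupled path of the translate $\omega(\cdot-z)$, and let $\varphi^z$ be its flow. After time $\tau$ its velocity is $u(\cdot-z)$, so
\[
D\varphi^z_{[0,T]}(x)=D\varphi_{[\tau,T]}(\Theta(z))\,D\varphi^z_{[0,\tau]}(x)\,,\qquad\Theta(z)=\varphi^z_{[0,\tau]}(x)-z\,.
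\]

We now work on $\Omega_{R,T}$. The velocities of the coupled paths for $z$ and $z'$ differ by at most $C(\norm{a_t}+R)|z-z'|$. Hence $\Theta$ is Lipschitz with a constant depending only on $R$. Shrinking the time interval $[0,\tau]$ gives a homotopy from $\Theta$ to $z\mapsto x-z$, so $\Theta$ is onto. Thus $S_{e'}=\Theta(\Theta^{-1}S_{e'})$, and therefore
\[
|\Theta^{-1}S_{e'}|\ge c_R|S_{e'}|\,.
\]
Let $z\in\Theta^{-1}S_{e'}$, let $w$ be the corresponding vector, and let $v$ be the normalization of $D\varphi^z_{[0,\tau]}(x)^{-1}w$. Then $|v-e'|\le1/25$ and $|D\varphi^z_{[0,T]}(x)v|\le4/M$, so the coupled path lies in $\mathcal{A}$.

Each translate has the law of $\omega$. Averaging over $z$ gives $\Prob(\Omega_{R,T}\cap\{\omega'\in\mathcal{A}\})\ge c_R\rho_0/200$, and Lemma~\ref{lem:coupling} completes the proof.
\end{proof}

Until Lemma~\ref{lem:Lambda} is proved, $\Lambda$ denotes the upper limit in \eqref{eq:Lambda}. The expectation there does not depend on $x$, by translation invariance. Since $qC_*\norm{a}\le\kappa\norm{\omega}^2+Cq^2$, the bounds \eqref{eq:flow} and \eqref{eq:exp} give
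\begin{equation}\label{eq:moment}
1\le\E|D\varphi_{[0,t]}(y)|^q\le Ce^{C(1+q^2)t}\,.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
Put $G_t=|D\varphi_{[0,t]}(y)|$ and $I_t=\int_0^t\norm{\omega_s}^2ds$. By \eqref{eq:exp}, \eqref{eq:moment} and the Cauchy--Schwarz inequality, there is $C'=C'(q)$ with $\E[G_t^q;I_t>C't]\le1$ for $t\ge1$. On $\{I_t\le C't\}$ we have $1\le G_t\le e^{C''t}$, where $C''=C_*\sqrt{C'}$.

Fix $0<\eta<\min(1/4,\Lambda(q)/2)$ and decompose the range of $G_t$ dyadically. For arbitrarily large $t$ we find $M_0\in[1,e^{C''t}]$ such that the event $F=\{G_t\ge M_0,\ I_t\le C't\}$ satisfies
\[
M_0^q\,\Prob(F)\ge e^{(\Lambda(q)-2\eta)t}\,.
\]
In particular $\Prob(F)\ge e^{-qC''t}$.

Let $R^2=(2+1/\alpha)C'/\eta$, which does not depend on $t$. On $F$, Markov's inequality shows that at least half of the times $s\in[0,\eta t]$, and at least half of the times $s'\in[(1-\eta)t,t]$, satisfy respectively
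\[
\norm{\omega_s}^2+\int_s^te^{-2\alpha(r-s)}\norm{\omega_r}^2dr\le R^2\,,\qquad\norm{\omega_{s'}}\le R\,.
\]
By Fubini's theorem there are deterministic $s,s'$ for which $F$ and both bounds hold with probability at least $\Prob(F)/4$. On $F$, the flows over $[0,s]$ and $[s',t]$ have derivative at most $e^{C''\sqrt\eta\,t}$. Hence
\[
|D\varphi_{[s,s']}(\varphi_{[0,s]}(y))|\ge M_1:=M_0e^{-2C''\sqrt\eta\,t}\,.
\]

The point $\varphi_{[0,s]}(y)$ is again uniform and independent of the solution. By stationarity, Lemma~\ref{lem:transfer} applies for large $t$, with $T=s'-s\in[t/2,t]$, stretching $M_1$, $\rho_0\ge\Prob(F)/4$ and $\gamma=\eta$. The resulting block satisfies
\[
\rho M^q\ge c\exp\big((\Lambda(q)-2\eta-2qC''\sqrt\eta-qC''\eta)\,t\big)\,,
\]
with $c$ independent of $t$. Take $\eta$ small and then $t$ large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Lambda}]
Existence and uniqueness of $\mu$ were shown above. We claim that every block gives
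\begin{equation}\label{eq:concat}
\liminf_{t\to\infty}\frac1t\log\E|D\varphi_{[0,t]}(x)|^q\ge\frac1T\log\big(\rho\,(M/2)^q\big)\,.
\end{equation}
Given a unit vector $w$, choose $e'\in\{e,e^\perp\}$ with $|\det(w,e')|\ge1/\sqrt2$. On the event in \eqref{eq:block}, the matrix $A=D\varphi_{[0,T]}(x)$ satisfies $|Aw||Av|\ge|\det(w,v)|\ge1/2$, so $|Aw|\ge M/2$. We have $\mu(B_R)>0$ because $0\in\Sigma$. By the Markov property, with probability at least $\mu(B_R)\rho^n$ we have $\omega_{nT}\in B_R$ and $|D\varphi_{[0,nT]}(x)w|\ge(M/2)^n$. Between multiples of $T$ only a constant factor is lost, as bounded data and bounded noise give bounded solutions. This proves \eqref{eq:concat}.

If $\Lambda(q)>0$, then Lemma~\ref{lem:blocks} and \eqref{eq:concat} show that the limit exists. If $\Lambda(q)=0$, it exists by \eqref{eq:moment}. Convexity follows from H\"older's inequality, and the bounds from \eqref{eq:moment}.

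Now let $\N\not\equiv0$. Some piecewise constant control has a flow $\varphi$ with $\norm{D\varphi}_\infty>16$. Otherwise the functions $f\circ\varphi^{-1}$, with $\varphi$ such a flow and $f$ in the $\Gamma$-orbit of $\sqrt2\cos x_1$, would be bounded in $H^1$. That would contradict Lemma~\ref{lem:noncompact} with $Q'=I$.

Extend this control by zero and take $b_0=0$. The resulting path is bounded. So for some $R$, and all large $T$, it satisfies the inequalities defining $\Omega_{R,T}$ strictly. Paths that are close in $L^2(0,T;U)$ have flows that are close in $C^1$. Lemma~\ref{lem:support} therefore gives $\rho_0>0$ in Lemma~\ref{lem:transfer} with $M=16$. We obtain a block with stretching $4$, and \eqref{eq:concat} gives $\Lambda(q)\ge(q\log2+\log\rho)/T\to\infty$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
We may assume that $\norm{f}=1$ and that $K$ is large. Lift all maps to $\mathbb{R}^2$. Tile the torus by squares $S$ of side $r\in[K^{\eta-1},2K^{\eta-1}]$, and let $S^*$ be the concentric square of side $3r$. Put $\delta=K^{-2\eta}$, so that $\operatorname{diam}S^*\le\delta$. Call $S$ \emph{stretched} if $\operatorname{diam}X_j(S^*)>\delta$ for some $j$, and then let $j$ be the first such index. Otherwise let $j=n$.

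We first approximate $X_j$ on $S^*$ by a polynomial of bounded degree. Put $X_0=\hat X_0=\mathrm{id}$. For $i\le j$, let $\hat g_i$ be the Taylor polynomial of $g_i$ of degree $d$ at the image of the centre of $S$ under $X_{i-1}$. The set $X_{i-1}(S^*)$ lies within $\delta$ of this point. On the disc of radius $2\delta$ about it,
\[
\norm{g_i-\hat g_i}_{C^1}\le CK^{\eta(d+1)}\delta^d=CK^{\eta(1-d)}\,.
\]
Put $\hat X_i=\hat g_i\circ\hat X_{i-1}$ and $\epsilon_i=\norm{X_i-\hat X_i}_{C^1(S^*)}$. As long as $\epsilon_{i-1}\le\delta$, the chain rule gives
\[
\epsilon_i\le CK^{(n+1)\eta}\big(\epsilon_{i-1}+K^{\eta(1-d)}\big)\,.
\]
Choose $d=d(n,\eta,q)$ large. Then $\epsilon_i\le K^{-1-q}$ for all $i\le j$, by induction. The degree of $\hat X_j$ is at most $d^n$, independently of $K$.

Fix an integer $l\ge q/\eta$ and let $|h|\le1/K$. If $S$ is not stretched, the polynomial $\hat X_n$ has oscillation at most $1$ on $S^*$. Equivalence of norms on polynomials of bounded degree gives $|D^l(f\circ\hat X_n)|\le Cr^{-l}$ on $S^*$. Hence on $S$,
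\[
|\Delta_h^l(f\circ X_n)|\le C(K^{-l\eta}+\epsilon_n)\le CK^{-q}\,.
\]

If $S$ is stretched, then $\sup_{S^*}|D\hat X_j|\ge c\delta/r\ge c'K^{1-3\eta}$. By scaling and compactness, polynomials $Y$ of bounded degree satisfy $\int_S|Y|^q\ge c|S|\sup_{S^*}|Y|^q$, for any fixed $q>0$. Also $|D\hat X_j|\le2|DX_j|$, since $|DX_j|\ge1$. Therefore
\[
|S|\le CK^{-q(1-3\eta)}\int_S|DX_j|^q\,.
\]
On stretched squares we bound $|\Delta_h^l(f\circ X_n)|$ by a constant. Summing over all squares and applying \eqref{eq:JB} proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Extend the stationary solution and its noise to all real times. Put $Z_t=\int_{-\infty}^te^{-\alpha(t-s)}dW_s$ and $f=-u\cdot\nabla Z-\beta a$. The process $f$ is stationary, takes values in $\B_{2L}$, and has all moments. Since $(\partial_t+u\cdot\nabla+\alpha)(\omega-Z)=f$, we have
\begin{equation}\label{eq:duhamel}
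\omega_0=Z_0+\int_0^\infty e^{-\alpha t}f_{-t}\circ\varphi_{[0,-t]}\,dt\,.
\end{equation}
In particular $\norm{\omega_0}_\infty$ has all moments.

Fix $0<q<\zeta_p$, a number $\lambda\in(\Lambda(q),p\alpha)$, and a small $\eta>0$. A $2\times2$ matrix of determinant one has the same norm as its inverse. Area preservation and stationarity therefore give
\[
\E\int_{\T}|D\varphi_{[0,-s]}|^q=\E\int_{\T}|D\varphi_{[0,s]}|^q\le Ce^{\lambda s}\,.
\]

Let $t\le t_K=(q/\alpha)\log K$, and divide $[-t,0]$ into $n$ equal intervals. If $C_*\int_I\norm{a}>\eta\log K$ on one of these intervals $I$, then $\int_I\norm{\omega}^2\ge cn\log K$, with $c$ independent of $n$. By \eqref{eq:exp} we can fix $n$, independently of $t$ and $K$, so that this has probability $O(K^{-2q})$. The event $\norm{f_{-t}}>K^\eta$ also has probability $O(K^{-2q})$.

Outside these two events, \eqref{eq:flow} lets us apply Lemma~\ref{lem:upper} to the $n$ backward submaps. On these events we use $\err_K(f\circ\varphi)_p\le C\norm{f}$ and the Cauchy--Schwarz inequality. Together this gives
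\[
\E\,\err_K(f_{-t}\circ\varphi_{[0,-t]})_p^p\le CK^{p\eta-q(1-3\eta)}e^{\lambda t}\qquad(t\le t_K)\,.
\]
Now apply Minkowski's inequality to \eqref{eq:duhamel}. We have $\err_K(Z_0)_p=0$ for $K\ge L$, and the times $t>t_K$ contribute $O(K^{-q})$. Since $\lambda/p<\alpha$, we obtain $\E\,\err_K(\omega)_p^p\le CK^{p\eta-q(1-3\eta)}$. Let $\eta\to0$ and $q\to\zeta_p$.
\end{proof}

\subsection{The lower bound}

In this subsection $p$ is fixed and we write $\err_K$ for $\err_K(\cdot)_p$.

\begin{proof}[Proof of Lemma \ref{lem:step}]
The constants $c,C$ in this proof depend only on $p$. We write $O(K^{-\infty})$ for a quantity bounded by $C_jK^{-j}$ for every $j$, where the $C_j$ are deterministic and may depend on the block and the model.

Choose $R_1$ so that $\sup_{t\le T}\norm{W_t}>R_1$ has probability at most $\rho/2$. Put
\[
\mathcal{G}=\Big\{\omega_T\in B_R\,,\ \sup_{t\le T}\norm{W_t}\le R_1\Big\}\,,\qquad\varphi=\varphi_{[0,T]}\,.
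\]
On $\mathcal{G}$, both $\omega-W$ and $\theta$ solve damped transport equations whose sources lie in a fixed bounded subset of $\B_{2L}$. So $\varphi$ and $f_T-e^{-\alpha T}f_0\circ\varphi^{-1}$ have deterministic bounds in every $C^l$. If $f_0\notin L^p$, both sides of \eqref{eq:step} are infinite. Otherwise write $f$ for $f_0$. We will prove
\begin{equation}\label{eq:pure}
\Big(\E_{\omega_0}\big[\err_{MK/4}(f\circ\varphi^{-1})^p;\mathcal{G}\big]\Big)^{1/p}\ge c\rho^{1/p}\err_{8K}(f)-O(K^{-\infty})\norm{f}_p\,.
\end{equation}
This suffices. Indeed $\norm{g}_\infty\le CK^2\norm{g}_1$ on $\B_{8K}$, so $\norm{f}_p\le CK^2(\norm{f}+\err_{8K}(f))$. For large $K$ the term containing $\err_{8K}(f)$ is absorbed by halving $c$, while $\norm{f}\le\max(R,1)$. Replacing $8K$ by $K$ then gives \eqref{eq:step}.

Choose finitely many smooth functions $\psi_i$ with $\sum_i\psi_i^2=1$, at most four of which are nonzero at any point, and points $x_i\in\supp\psi_i$. Take the supports so small that, on $\mathcal{G}$, $|D\varphi(x)-D\varphi(x_i)|\le1/M$ for $x\in\supp\psi_i$. For a unit vector $v$, let $\err^v_K(F)$ be the $L^p$ distance from $F$ to the functions with Fourier support in the strip $|k\cdot v|\le K$. We need three estimates.

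\emph{Localization.} Let $g_i\in\B_{4K}$ be a best approximation of $\psi_if$, so that $\norm{g_i}_p\le2\norm{f}_p$. Then $f-\sum_i\psi_ig_i=\sum_i\psi_i(\psi_if-g_i)$. Each $\psi_ig_i$ is within $O(K^{-\infty})\norm{f}_p$ of $\B_{8K}$. By the bounded overlap,
\begin{equation}\label{eq:loc}
\err_{8K}(f)\le C\Big(\sum_i\err_{4K}(\psi_if)^p\Big)^{1/p}+O(K^{-\infty})\norm{f}_p\,.
\end{equation}

\emph{Two directions.} Let $v$ and $v'$ be unit vectors within $1/10$ of $e$ and $e^\perp$ respectively. Fix a smooth even function $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $T_v$ be the Fourier multiplier $\chi(k\cdot v/K)$. It is an integral of translations along $v$ against the Fourier transform of $\chi$, so its norm on $L^p$ is bounded by an absolute constant. Thus $\norm{F-T_vF}_p\le C\err_K^v(F)$. The operator $T_vT_{v'}$ maps into $\B_{4K}$, and $I-T_vT_{v'}=(I-T_v)+T_v(I-T_{v'})$. Hence
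\[
\err_{4K}(F)\le C\big(\err^v_K(F)+\err_K^{v'}(F)\big)\,.
\]
It follows that for each $i$ there is a deterministic $e_i'\in\{e,e^\perp\}$ such that
\begin{equation}\label{eq:dir}
\err^v_K(\psi_if)\ge c\,\err_{4K}(\psi_if)\qquad\text{for every unit }v\text{ with }|v-e_i'|\le1/10\,.
\end{equation}

\emph{Non-stationary phase.} Suppose that $\mathcal{G}$ holds and $|D\varphi(x_i)v|\le1/M$. Let $k,l\in\mathbb{Z}^2$ with $|l|\le MK/4$ and $|k\cdot v|>K$. On $\supp\psi_i$, the derivative of the phase $l\cdot\varphi(x)-k\cdot x$ along $v$ has modulus at least $K/2$. The gradient of the phase also has modulus at least $|k|-O(K)$, and its higher derivatives are $O(K)$. Repeated integration by parts shows that the $k$-th Fourier coefficient of $\psi_i\exp(\mathrm{i}\,l\cdot\varphi)$ decays faster than any power of $K+|k|$. Summing over $k$ and $l$ gives
\begin{equation}\label{eq:phase}
\err_K^v\big(\psi_i\cdot(g\circ\varphi)\big)=O(K^{-\infty})\norm{g}_p\qquad\text{for all }g\in\B_{MK/4}\,.
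\end{equation}

Let $\mathcal{G}_i$ be the intersection of $\mathcal{G}$ with the event in \eqref{eq:block} for $x_i$ and $e_i'$. It has probability at least $\rho/2$. For each realization let $g\in\B_{MK/4}$ be a best approximation of $f\circ\varphi^{-1}$. On $\mathcal{G}_i$, \eqref{eq:dir} and \eqref{eq:phase} give
\[
c\,\err_{4K}(\psi_if)\le\norm{\psi_i(f-g\circ\varphi)}_p+O(K^{-\infty})\norm{f}_p\,.
\]
Since $\sum_i|\psi_i|^p\le4$ and $\varphi$ preserves area,
\[
\sum_i\mathbf{1}_{\mathcal{G}_i}\err_{4K}(\psi_if)^p\le C\,\mathbf{1}_{\mathcal{G}}\,\err_{MK/4}(f\circ\varphi^{-1})^p+O(K^{-\infty})\norm{f}_p^p\,.
\]
Taking expectations and using \eqref{eq:loc} proves \eqref{eq:pure}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}]
If $\N$ is confined, then $b$ itself solves \eqref{eq:theta}, and stationarity forces $b=0$. Assume from now on that $\N$ is not confined.

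\emph{Step 1: iteration.} Fix $q>\zeta_p$, and put $s=q/p$ and $N=s+3$. Since $\Lambda(q)>p\alpha$ and $c_p$ does not depend on the block, Lemma~\ref{lem:blocks} gives a block with $m=M/32\ge2$ and
\[
c_p\,\rho^{1/p}e^{-\alpha T}\ge m^{-s}\,.
\]
Let $K_*$ be as in Lemma~\ref{lem:step}. Call $f_0$ a \emph{seed at $K_0$} if $K_0\ge K_*$ and $\err_{K_0}(f_0)>3m^sK_0^{-N}$.

Let $\omega_0\in B_R$, let $f$ be as in Lemma~\ref{lem:step}, and suppose that $f_0$ is a seed at $K_0$. Put $K_n=m^nK_0$ and
\[
F_n=\Big(\E_{\omega_0}\big[\err_{K_n}(f_{nT})^p\,;\ \omega_{jT}\in B_R\text{ for all }j\le n\big]\Big)^{1/p}\,.
\]
The pair $(\omega,\theta)$ is Markov and $\norm{\theta_t}\le1$ for all $t$. So Lemma~\ref{lem:step} and Minkowski's inequality give $F_{n+1}\ge m^{-s}F_n-K_n^{-N}$. Hence $m^{sn}F_n\ge F_0-2m^sK_0^{-N}$, and
\begin{equation}\label{eq:iterate}
F_n\ge K_0^{-N}m^{-sn}\qquad\text{for all }n\,.
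\end{equation}

\emph{Step 2: some normalized difference is a seed.} Let
\[
\mathcal{D}=\big\{(b'-b)/\norm{b'-b}\,:\,b,b'\in\Sigma\,,\ b\ne b'\big\}\,.
\]
This set is nonempty by Lemma~\ref{lem:support}, and it is $\Gamma$-invariant. Apply the same constant control to $b$ and $b'$. Lemma~\ref{lem:support} and \eqref{eq:theta} show that $\mathcal{D}$ satisfies the hypotheses of Lemma~\ref{lem:noncompact} with $Q'=Q$.

Suppose that $\mathcal{D}$ contains no seed at any $K_0$. We have $|\hat\theta_k|\le\err_K(\theta)$ for $|k|>K$. So $|\hat\theta_k|\le C|k|^{-3}$ uniformly on $\mathcal{D}$, and $\mathcal{D}$ is precompact. This contradicts Lemma~\ref{lem:noncompact}. Hence some $\theta_0\in\mathcal{D}$ is a seed at some $K_0$.

\emph{Step 3: the support of $\mu$ contains a seed.} Since $r\Sigma\subset\Sigma$ for $0\le r\le1$, there are $b_0\in\Sigma\cap B_R$ and $0<d\le R$ with $b_0+d\,\theta_0\in\Sigma$. Apply \eqref{eq:iterate} with $\omega_0=b_0$ and $f=\theta$. For each $n$ there is a realization with
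\[
\omega_{nT}\in B_R\,,\qquad\err_{K_n}(\theta_{nT})\ge cK_n^{-s}\,,
\]
where $c>0$ does not depend on $n$. Use its resolved path as a control. By Lemma~\ref{lem:support}, both $b_{nT}$ and $b_{nT}+d\,\theta_{nT}$ lie in $\Sigma\cap B_{2R}$. As $\err_{K_n}$ is subadditive, one of them has $\err_{K_n}\ge cdK_n^{-s}/2$. One third of that element lies in $\Sigma$ and has norm less than $R$. Since $N>s$, it is a seed at $K'=K_n$ when $n$ is large.

\emph{Step 4: conclusion.} The functional $\err_{K'}$ is lower semicontinuous on $U$, by Fatou's lemma and the finite dimension of $\B_{K'}$. So the seeds at $K'$ of norm less than $R$ form an open set $\mathcal{O}$. By Step 3, $\mu(\mathcal{O})>0$. Apply \eqref{eq:iterate} with $f=\omega$ to each $\omega_0\in\mathcal{O}$. By stationarity,
\[
\E\,\err_{m^nK'}(\omega)^p\ge\mu(\mathcal{O})\,(K')^{-Np}\,m^{-qn}\qquad\text{for all }n\,.
\]
Since $\err_K$ is nonincreasing in $K$, we get $\E\,\err_K(\omega)^p\ge cK^{-q}$ for all $K\ge1$. Letting $q\to\zeta_p$ proves \eqref{eq:main}.
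\end{proof}

\subsection{Spectrum and structure functions}

\begin{proof}[Proof of Corollary \ref{cor:spectrum}]
(i) We pass from tails to shells by a flux argument, as in \cite{CR}. Split $\omega=\omega_\le+\omega_>$ at a wavenumber $K>2L$. Subtracting the It\^o formulas for $\norm{\omega}^2$ and $\norm{\omega_\le}^2$, and using stationarity, gives
\[
\alpha\,\E\norm{\omega_>}^2=-\E\langle\omega_>,u\cdot\nabla\omega_\le\rangle\le CK\,\E\big[\norm{a}\,Y_K\big]\,,\qquad Y_K=\sum_{||k|-K|\le L}|\hat\omega_k|^2\,.
\]
Only this shell contributes, because $u$ has bandwidth $L$. By \eqref{eq:exp}, $\E[\norm{a}Y_K]\le K^\eta\,\E Y_K+O(K^{-j})$ for all $\eta,j>0$. Theorem~\ref{thm:main} now gives $\E Y_K\ge K^{-1-\zeta_2-o(1)}$, which is the lower bound on $E(K)$. In the other direction,
\[
\sum_{K\le j<2K}E(j)\le CK^{-2}\,\E\,\err_{K-L-1}(\omega)_2^2=K^{-2-\zeta_2+o(1)}\,.
\]
This proves the claim on averages. By Markov's inequality, for each $\eta>0$ the integers $j$ with $E(j)>j^{-3-\zeta_2+\eta}$ have density zero. Letting $\eta$ decrease slowly gives the last claim.

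(ii) Put $w(r)=\sup_{|h|\le r}\norm{\Delta_h\omega}_p$. Average the inequality $\norm{\Delta_h\omega}_p\le\norm{\Delta_{h'}\omega}_p+\norm{\Delta_{h-h'}\omega}_p$ over $|h'-h/2|\le r/2$. This shows that $S_p(r)$ is comparable to $\E\,w(r)^p$. By \eqref{eq:JB}, Minkowski's inequality and Theorem~\ref{thm:main},
\[
r^{\zeta_p+o(1)}\le\E\,w(r)^p\le r^{\min(p,\zeta_p)-o(1)}\,.
\]
Finally, subadditivity gives $w(r)\ge r\,w(1)/2$ for $r\le1$, and $\E\,w(1)^p>0$. Hence $\E\,w(r)^p\ge cr^p$ as well.
\end{proof}

\section{Proofs for Section \ref{sec:euler}}\label{app:euler}

\begin{proof}[Proof of Theorem \ref{thm:euler}(i)]
The bound $\zeta_p\ge c\sqrt p$ follows from $\Lambda(q)\le C(1+q^2)$ and $\zeta_p\ge\zeta_1>0$. Since $\zeta_p/p=\alpha\zeta_p/\Lambda(\zeta_p)$, it remains to show that $\Lambda(q)/q\to\infty$.

Let $T$ be large and $n=\lfloor e^{\alpha(T-1)}\rfloor$. Take $b_0=0$ and a control $g$ that vanishes on $[0,T-1]$ and at $T$. On $(T-1,T)$ let it alternate between the vorticities of the shears $2n(\sin x_2,0)$ and $2n(0,\sin x_1)$, each held for a time $1/(2n)$. Shears do not transport their own vorticity, so $b\equiv0$. Also $\int_0^Te^{-2\alpha t}\norm{g_t}^2dt\le2$. The origin is fixed, and
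\[
D\varphi_{[0,T]}(0)=\begin{pmatrix}1&1\\1&2\end{pmatrix}^n
\]
has norm greater than $2^n$. Lemmas~\ref{lem:support} and \ref{lem:transfer}, with $R=2$, give a block with $M=2^{n-2}$. By \eqref{eq:concat}, $\liminf_{q\to\infty}\Lambda(q)/q\ge(n-3)(\log2)/T$. This tends to infinity with $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:euler}(ii)]
We use perturbed test functions \cite{PSV}. Constants in this proof depend only on $L$. Write $e_i=\nabla^\perp\psi_i$, $\phi_i=\operatorname{curl}e_i=\Delta\psi_i$ and $u=\varepsilon\sum_iz_ie_i$. Pairing \eqref{eq:model} with $-\psi_i$ gives
\begin{equation}\label{eq:z}
dz=\big(J(\omega)z-z\big)\,dt+\sqrt2\,dw\,,\qquad J(f)_{ij}=-\langle f,\nabla^\perp\psi_j\cdot\nabla\psi_i\rangle\,.
\end{equation}
The matrix $J(f)$ is antisymmetric. So in the stationary state $|z|$ has the moments of the norm of a standard Gaussian vector.

Abbreviate $J=J(b)$. By \eqref{eq:b} and $\alpha\le\varepsilon$,
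\begin{equation}\label{eq:J}
|J(a)|\le C\varepsilon|z|\,,\qquad|J|\le C\norm{b}\,,\qquad|\dot J|\le C\varepsilon(1+|z|)^2(\varepsilon+\norm{b})\,.
\end{equation}
Put $\delta=\varepsilon+(\E\norm{b}^2)^{1/2}$.

\emph{Step 1: the subgrid field is small.} Let $G=\operatorname{diag}(\norm{\phi_i}^2)$. The stationary enstrophy balance reads
\[
\alpha\,\E\norm{b}^2=\varepsilon^2\big(\tr G-\E\,z\cdot Gz\big)\,.
\]
Define $S=S(J)=\int_0^\infty e^{-2t}e^{-tJ}Ge^{tJ}dt$. This matrix and its derivative in $J$ are bounded uniformly over antisymmetric $J$. It satisfies
\[
(J-I)^{\mathsf T}S+S(J-I)=-G\,,\qquad2\tr S=\tr G\,.
\]
By \eqref{eq:z}, the drift of $z\cdot Sz$ is $\tr G-z\cdot Gz+2z\cdot SJ(a)z+z\cdot\dot Sz$. Its expectation vanishes. With \eqref{eq:J} this gives $\alpha\,\E\norm{b}^2\le C\varepsilon^3(1+\delta)$. The assumptions on $\alpha$ and $\varepsilon$ then give
\[
\delta^2\le2C_0^{-2}+CC_0^{-1}(1+\delta)\,.
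\]
So $\delta$ is as small as we please when $C_0$ is large.

\emph{Step 2: the mean stretching rate.} Fix $x_0$ and a unit vector $v_0$. Let $\ell_t=\log|D\varphi_{[0,t]}(x_0)v_0|$, and let $y_t\in\T\times S^1$ be the position and direction of the transported vector. Then
\[
\dot y=\varepsilon\sum_jz_j\tilde e_j(y)\,,\qquad\dot\ell=\varepsilon\,h(y)\cdot z\,,\qquad h_i(x,v)=v\cdot De_i(x)v\,,
\]
where $\tilde e_j$ is the vector field induced by $e_j$ on $\T\times S^1$. Define the symmetric matrix $F(y)$ by
\[
z\cdot F(y)z=\sum_jz_j\big[(\tilde e_jh)\cdot z+h\cdot J(\phi_j)z\big]\,.
\]
The resolvent $A=(I-J)^{-1}$ satisfies $|A|\le1$, $|A-I|\le|J|$ and $|\dot A|\le|\dot J|$. By \eqref{eq:z} and \eqref{eq:J}, the processes
\[
\ell+\varepsilon\,h\cdot Az\qquad\text{and}\qquad\tfrac12\varepsilon^2\,z\cdot Fz
\]
have drifts $\varepsilon^2z\cdot Fz$ and $\varepsilon^2(\tr F-z\cdot Fz)$ respectively, up to errors bounded by $C\varepsilon^2(1+|z|)^3(\varepsilon+\norm{b})$. Adding them and taking expectations yields
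\begin{equation}\label{eq:ell}
\E\,\ell_t\ge\varepsilon^2t\,\big(\min_y\tr F(y)-C\delta\big)-C\,.
\end{equation}

\emph{Step 3: the trace is positive.} Since $e_i\cdot\nabla\phi_i=0$, the $i$-th column of $J(\phi_i)$ vanishes. Hence $\tr F=\sum_i\tilde e_ih_i$. The flow of the shear $e_i$ is $x\mapsto x+se_i(x)$, so
\[
\tilde e_ih_i=\frac{d^2}{ds^2}\Big|_{s=0}\log|v+sDe_i\,v|=|De_i\,v|^2-2(v\cdot De_i\,v)^2\,.
\]
Let $\vartheta$ be the angle between $v$ and $k$. The sine and cosine fields of frequency $k$ together contribute $2|k|^2(\cos^2\vartheta-2\cos^2\vartheta\sin^2\vartheta)$. Adding those of frequency $k^\perp$ gives $2|k|^2\cos^22\vartheta\ge0$. The frequencies $(1,0)$ and $(1,1)$ make an angle of $\pi/4$, so their two groups contribute at least $2$. Thus $\tr F\ge2$.

For $C_0$ large, \eqref{eq:ell} now gives $\E\,\ell_t\ge\varepsilon^2t-C$. By Jensen's inequality $\Lambda(q)\ge q\varepsilon^2$ for all $q\ge0$, and therefore $\zeta_p\le p\alpha/\varepsilon^2$.
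\end{proof}

\end{document}
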